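# A short proof that kernel density estimators have no nontrivial weak limit in $L^p$ spaces at rates $o(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widehat f_n$ be the kernel estimator of a density $f$ on $\mathbb R^d$, with bandwidth $h\to0$, mean $f_n$ and kernel in $L^1\cap L^p$, $1\le p<\infty$. Let $\mu$ be a measure with a bounded Lebesgue density. Stupfler (2014) proved that, when $r_n/\sqrt n\to0$, the only possible Borel measurable weak limit of $r_n(\widehat f_n-f_n)$ in $L^p(\mathbb R^d,\mu)$ is $0$. Under further conditions, he showed that $\sqrt{nh^d}$ is the threshold for this limit to exist. We give short, elementary proofs of these results. Our proof of nonconvergence uses no Rosenthal-type inequality and does not need $f$ or the kernel to be bounded. Its only further assumptions are $\int f\,d\mu>0$ and, when $p<2$, $\inf_n nh^d>0$.

**AMS Subject Classifications:** 62G07, 62G20, 60F17.

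**Keywords:** Kernel density estimator, weak convergence, $L^p$ space, characteristic function.

## 1 Introduction

Consider independent random vectors $X,X_1,X_2,\ldots$ in $\mathbb R^d$ with a common density $f$. Given an integrable Borel function $K$ with $\int K=1$ and bandwidths $h=h(n)\to0$, the estimator of Rosenblatt (1956) and Parzen (1962) and its mean are

$$\widehat f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)\quad\text{and}\quad f_n=K_h*f,$$

where $g_h(u)=h^{-d}g(u/h)$ for any function $g$. At a fixed point, $\sqrt{nh^d}(\widehat f_n-f_n)$ is asymptotically Gaussian under familiar conditions.

This pointwise limit has no counterpart in $L^p$. Ruymgaart (1998) and Nishiyama (2011) ruled out nondegenerate limits in $L^2(\mathbb R^d)$. Stupfler (2014), the work closest to ours, treated weighted $L^p$ spaces for all $1\le p<\infty$. His Theorem 1 states that any weak limit of $r_n(\widehat f_n-f_n)$ is $0$ if $r_n/\sqrt n\to0$. His Theorems 2 and 3 state, under additional hypotheses, that the limit exists if $r_n/\sqrt{nh^d}\to0$ and does not if $r_n/\sqrt{nh^d}\to c\in(0,\infty]$. The uniform topology is studied in Stupfler (2016), and moment bounds for the $L^p$ error are given in Bretagnolle and Huber (1979) and Mason (2009).

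We reprove all three theorems of Stupfler (2014), removing the two heavy parts of his argument.

The first part is the identification of the limit. It relies on a characterisation of laws on $L^p$, obtained from the Cramér–Wold device, tightness, a lemma on vector lattices, the Hahn–Banach theorem and duality. We only use the fact that a function is determined by its integrals over rational boxes.

The second, much longer, part is the proof of nonconvergence. For $p\ge2$ it bounds the moment of order $2p$ of the $L^p$ norm, by means of Rosenthal's inequality, its analogue for symmetric statistics (Ibragimov and Sharakhmetov, 1999) and a series of integral estimates on $\mathbb R^d\times\mathbb R^d$. The case $p<2$ is then deduced by interpolation. We restrict the process to a ball instead. There, every $p\ge2$ reduces to $p=2$, where the required bound follows by counting terms, and $p<2$ is settled by one inequality for characteristic functions.

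Section 2 contains the theorems and their proofs. Section 3 shows that nonconvergence persists when the estimator is centred at $f$. Two classical inequalities are proved in the Appendix for completeness.

## 2 Main results

Throughout, $p\in[1,\infty)$, $K\in L^1(\mathbb R^d)\cap L^p(\mathbb R^d)$, $d\mu=w\,dx$ with $0\le w\le W<\infty$, and $(r_n)$ is a nonrandom positive sequence. We write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mathbb R^d,\mu)$ and $\|\cdot\|_s$ for Lebesgue norms. Since translation is continuous in $L^p(\mathbb R^d)$, the process $\widehat f_n-f_n$ is a Borel random element of $L^p(\mathbb R^d,\mu)$. Weak limits are understood to be Borel measurable, and pointwise relations to hold for almost every $x$.

We begin by identifying the limit.

**Theorem 1.** *If $r_n/\sqrt n\to0$ and $r_n(\widehat f_n-f_n)$ converges weakly to $G$ in $L^p(\mathbb R^d,\mu)$, then $G=0$ almost surely.*

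**Proof of Theorem 1.** For a bounded box $Q$, the linear form $T_Q(g)=\int_Qg\,d\mu$ is continuous on $L^p(\mathbb R^d,\mu)$. By Fubini's theorem, $T_Q(\widehat f_n-f_n)$ is the centred average of $n$ independent copies of $\int_QK_h(x-X)\,d\mu(x)$, whose absolute value is at most $W\|K\|_1$. Hence

$$\mathbb E\big|T_Q(r_n(\widehat f_n-f_n))\big|^2\le W^2\|K\|_1^2\,\frac{r_n^2}{n}\to0,\tag{1}$$

and $T_Q(G)=0$ almost surely by the continuous mapping theorem. With probability one, this holds simultaneously for the countably many boxes with rational vertices. The locally integrable function $Gw$ then has integral zero over every bounded box, so it vanishes almost everywhere. That is, $G=0$ in $L^p(\mathbb R^d,\mu)$. ■

The variance estimate (1) is the one used by Stupfler (2014), and testing against a countable family is the method of Nishiyama (2011) in $L^2$. Indicators of boxes let that method work directly for every $p$.

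To study whether the limit exists, put

$$\lambda=\lambda_n=nh^d,\qquad Y(x)=\frac1{\sqrt\lambda}K\Big(\frac{x-X}h\Big),\qquad S_n=\sqrt\lambda\,(\widehat f_n-f_n)=\sum_{j=1}^n(Y_j-\mathbb EY_j),$$

where $Y_j$ is defined like $Y$, with $X_j$ in place of $X$. For every Borel function $g\ge0$,

$$n\,\mathbb E\,g\Big(\frac{x-X}h\Big)=\lambda\,(g_h*f)(x).\tag{2}$$

**Theorem 2.** *Assume that $\int f\,d\mu>0$ and, if $p<2$, that $\inf_n nh^d>0$. If $r_n/\sqrt{nh^d}$ does not tend to $0$, then $r_n(\widehat f_n-f_n)$ has no weak limit in $L^p(\mathbb R^d,\mu)$.*

**Proof of Theorem 2.** Suppose that there is a weak limit, and pass to a subsequence along which $\sqrt\lambda/r_n$ has a finite limit. Then $S_n$ converges weakly, by Slutsky's lemma. Since $\sqrt{\lambda/n}=h^{d/2}\to0$, Theorem 1, whose proof applies to subsequences, gives

$$\|S_n\|_{p,\mu}\to0\quad\text{in probability.}\tag{3}$$

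Fix a ball $A$ with $\int_Af\,d\mu>0$. Fix also $M>0$ such that $L=K^2\,\mathbb I_{\{|K|\le M\}}$ has a positive integral; this integral is finite because $L\le M|K|$. We shall choose a function $\psi$ satisfying, for all $n$,

$$|\psi(y)|\le|y|\ \text{ for all }y,\qquad \psi(y)^2\ge y^2/2\ \text{ for }|y|\le M/\sqrt{\lambda_n},\tag{4}$$

and such that

$$v_n(x):=n\operatorname{Var}\psi(Y(x))\to0\quad\text{in }\mu\text{-measure on }A.\tag{5}$$

This will be a contradiction. Indeed, (2) and (4) yield

$$v_n=n\,\mathbb E[\psi(Y)^2]-n\,[\mathbb E\psi(Y)]^2\ \ge\ \tfrac12\,L_h*f-h^d\,(|K|_h*f)^2 .$$

The two convolutions converge in $L^1(\mathbb R^d)$, to $\|L\|_1f$ and $\|K\|_1f$ respectively (Lemma 1). Along a further subsequence, the right-hand side therefore tends to $\frac12\|L\|_1f$ almost everywhere, while $v_n\to0$ $\mu$-almost everywhere on $A$. This forces $\int_Af\,d\mu=0$.

*The case $p<2$.* Let $t=\inf_n\sqrt{\lambda_n}/M>0$ and $\psi(y)=\sin(ty)/t$. Then (4) holds, because $\sin^2u\ge u^2/2$ for $|u|\le1$. Centring does not change the modulus of a characteristic function, so

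$$\big|\mathbb Ee^{\mathrm itS_n(x)}\big|^2=\big|\mathbb Ee^{\mathrm itY(x)}\big|^{2n}=\big[1-\operatorname{Var}\cos(tY(x))-\operatorname{Var}\sin(tY(x))\big]^n\le e^{-t^2v_n(x)}.\tag{6}$$

Consequently

$$\int_A\big(1-e^{-t^2v_n/2}\big)\,d\mu\le\mathbb E\int_A\big|1-e^{\mathrm itS_n}\big|\,d\mu\le\mathbb E\min\Big(2\mu(A),\ t\int_A|S_n|\,d\mu\Big).$$

The last expectation tends to $0$ by (3), Hölder's inequality and bounded convergence. This proves (5).

*The case $p\ge2$.* Let $\psi(y)=y$, and note that $K\in L^1\cap L^p\subset L^2$. We work in the Hilbert space $L^2(A,\mu)$, with norm $\|\cdot\|_A$. Since $\|Y_j\|_2=\|K\|_2/\sqrt n$, the independent centred elements $\xi_j=Y_j-\mathbb EY_j$ satisfy $\|\xi_j\|_A\le b/\sqrt n$, where $b=2\sqrt W\|K\|_2$. Hence

$$\mathbb E\|S_n\|_A^4=\sum_{j,k,l,m}\mathbb E\big[\langle\xi_j,\xi_k\rangle\langle\xi_l,\xi_m\rangle\big]\le3b^4,\tag{7}$$

because a term vanishes when some index occurs exactly once, and at most $3n^2$ terms remain. Thus $\|S_n\|_A^2$ is uniformly integrable. It tends to $0$ in probability, by (3) and Hölder's inequality. Therefore $\int_Av_n\,d\mu=\mathbb E\|S_n\|_A^2\to0$, which proves (5). ■

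The reduction to (3) and the appeal to uniform integrability follow Stupfler (2014), whose result for $p=2$ extends Theorem 2.2 of Nishiyama (2011). Bounds such as (6) are a classical means of finding necessary conditions for the convergence of sums of independent variables; see Gnedenko and Kolmogorov (1954). The saving comes from applying these tools on a ball, which avoids any estimate of the moments of $\|S_n\|_{p,\mu}$.

It remains to treat rates below the threshold. For $p<2$ we use two conditions from Stupfler (2014), in which $|x|$ is the Euclidean norm:

**(C1)** $K$ is compactly supported.

**(C2)** For some $\alpha\ge0$ and $R>0$, the function $f$ is bounded on $\{|x|\le2R\}$, the function $|x|^\alpha f(x)$ is bounded on $\{|x|>R/2\}$, and $\int_{|x|>R}|x|^{-\alpha/2}\,d\mu(x)<\infty$.

**Theorem 3.** *Assume one of the following:*

- *$p=2$;*
- *$p>2$, $f\in L^{p/2}(\mathbb R^d)$ and $\inf_nnh^d>0$;*
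- *$p<2$, $K\in L^2(\mathbb R^d)$, and either $\mu$ is finite or (C1) and (C2) hold.*

*If $r_n/\sqrt{nh^d}\to0$, then $\mathbb E\|r_n(\widehat f_n-f_n)\|_{p,\mu}^p\to0$. In particular, $r_n(\widehat f_n-f_n)$ converges weakly to $0$ in $L^p(\mathbb R^d,\mu)$.*

This direction is the standard moment calculation, as in Bretagnolle and Huber (1979) and Stupfler (2014).

**Proof of Theorem 3.** It suffices to show that $\int\mathbb E|S_n|^p\,d\mu=O(1)$. Let $g_n=(K^2)_h*f$. By (2),

$$\mathbb E[S_n(x)^2]\le g_n(x),\qquad\text{and}\qquad\int g_n\,d\mu\le W\|K\|_2^2.$$

This settles $p=2$. For $p>2$, Lemma 2, the bound $\mathbb E|Y-\mathbb EY|^p\le2^p\,\mathbb E|Y|^p$ and (2) give

$$\mathbb E|S_n|^p\le C_p\big[g_n^{p/2}+2^p\lambda^{1-p/2}\,(|K|^p)_h*f\big].$$

By Lemma 1, the Lebesgue integral of the bracket is at most $\|K\|_2^p\|f\|_{p/2}^{p/2}+2^p\lambda^{1-p/2}\|K\|_p^p$, which is bounded.

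For $p<2$ we have $\mathbb E|S_n|^p\le g_n^{p/2}\le g_n+\sqrt{g_n}$, so we need only bound $\int\sqrt{g_n}\,d\mu$. If $\mu$ is finite, use $\sqrt{g_n}\le1+g_n$. Otherwise, by (C1), $|hu|\le R/2$ on the support of $K$ for large $n$. By (C2), the function $g_n(x)=\int K^2(u)f(x-hu)\,du$ is then at most $C$ for $|x|\le R$, and at most $C|x|^{-\alpha}$ for $|x|>R$, where $|x-hu|\ge|x|/2$. The constant $C$ does not depend on $n$, so the integrability condition in (C2) gives the bound. ■

**Remark 1.** Theorem 1 is Theorem 1 of Stupfler (2014), and our Theorems 2 and 3 together contain his Theorems 2 and 3. Each of his nonconvergence statements assumes either that $w$ is bounded away from $0$, or that $f$ is bounded away from $0$ on a ball of positive $\mu$-measure. Both conditions imply $\int f\,d\mu>0$. For $p<2$ he also assumes $nh^d\to\infty$, which implies $\inf_nnh^d>0$. His convergence statements follow from Theorem 3, since for $p>2$ he assumes that $nh^d\to\infty$ and that $f$ is bounded, so that $f\in L^{p/2}$.

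**Remark 2.** Neither assumption of Theorem 2 can be dropped. If $K$ has compact support and the supports of $f$ and $\mu$ are a positive distance apart, then $S_n=0$ in $L^p(\mathbb R^d,\mu)$ for large $n$. As for the bandwidth, von Bahr and Esseen (1965) proved that $\mathbb E|\sum\eta_j|^p\le2\sum\mathbb E|\eta_j|^p$ for independent centred variables and $1\le p\le2$. Together with (2), this gives

$$\mathbb E\|S_n\|_{p,\mu}^p\le2^{p+1}W\|K\|_p^p\,\lambda^{1-p/2},$$

which tends to $0$ if $p<2$ and $\lambda\to0$. The proof of Theorem 2 applies along subsequences. Hence, when $\int f\,d\mu>0$, the process $\sqrt{nh^d}(\widehat f_n-f_n)$ has a weak limit if and only if $p<2$ and $nh^d\to0$.

## 3 The bias term

In practice one centres the estimator at $f$. Theorems 1 and 3 carry over whenever $r_n\|f_n-f\|_{p,\mu}\to0$, and Section 3 of Stupfler (2014) gives smoothness conditions ensuring this. Nonconvergence needs no control of the bias.

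**Proposition 1.** *Under the assumptions of Theorem 2, if $f\in L^p(\mathbb R^d,\mu)$ and $r_n/\sqrt{nh^d}$ does not tend to $0$, then $r_n(\widehat f_n-f)$ has no weak limit in $L^p(\mathbb R^d,\mu)$.*

**Proof of Proposition 1.** Otherwise, $S_n+\sqrt\lambda(f_n-f)$ has a weak limit $G$ along a subsequence. By (1), $T_Q(S_n)\to0$ in probability for each bounded box $Q$. So $T_Q(G)$ is a weak limit of constants, and is almost surely constant. Considering rational boxes shows that $G$ is almost surely equal to a fixed function. Thus (3) holds for $S_n+e_n$, for some nonrandom $e_n\in L^p(\mathbb R^d,\mu)$.

It suffices to recover (5). If $p<2$, adding $e_n(x)$ leaves the left-hand side of (6) unchanged, and the same argument applies. If $p\ge2$, then $\|S_n\|_A$ is bounded in probability by (7), so $\|e_n\|_A$ is bounded. Hence $\mathbb E\|S_n+e_n\|_A^4=O(1)$, and uniform integrability gives

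$$\int_Av_n\,d\mu\le\mathbb E\|S_n+e_n\|_A^2\to0.\qquad\blacksquare$$

## Appendix: preliminary results and their proofs

Both lemmas and their proofs are classical. The first concerns approximate identities.

**Lemma 1.** *Let $g\in L^1(\mathbb R^d)$. Then $\|g_h*f\|_s\le\|g\|_1\|f\|_s$ for $s\ge1$, and $g_h*f\to(\int g)f$ in $L^1(\mathbb R^d)$ as $h\to0$.*

**Proof of Lemma 1.** Write $g_h*f=\int g(u)f(\cdot-hu)\,du$. Minkowski's inequality gives the first assertion, and also

$$\Big\|g_h*f-\Big(\int g\Big)f\Big\|_1\le\int|g(u)|\,\|f(\cdot-hu)-f\|_1\,du.$$

The right-hand side tends to $0$ by continuity of translation in $L^1$ and dominated convergence. ■

The second is the upper inequality of Rosenthal (1970). It is used only in Theorem 3, for $p>2$.

**Lemma 2.** *Let $p>2$, and let $\eta_1,\ldots,\eta_n$ be independent centred real random variables. Put $\sigma^2=\sum\mathbb E\eta_j^2$, and assume that $\beta=\sum\mathbb E|\eta_j|^p<\infty$. Then $\mathbb E|\sum\eta_j|^p\le C_p(\sigma^p+\beta)$, where $C_p$ depends only on $p$.*

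**Proof of Lemma 2.** Taylor's formula gives a constant $c=c(p)$ such that, for all real $a$ and $y$,

$$|a+y|^p\le|a|^p+p|a|^{p-2}ay+c\big(|a|^{p-2}y^2+|y|^p\big).$$

Let $U_0=0$, $U_k=\eta_1+\cdots+\eta_k$ and $m=\max_{k\le n}\mathbb E|U_k|^p<\infty$. Take $a=U_{k-1}$ and $y=\eta_k$. Independence and Jensen's inequality yield

$$\mathbb E|U_k|^p-\mathbb E|U_{k-1}|^p\le c\big(m^{1-2/p}\,\mathbb E\eta_k^2+\mathbb E|\eta_k|^p\big).$$

Summing gives $m\le c\,m^{1-2/p}\sigma^2+c\beta$. One of the two terms on the right is at least $m/2$, so $m\le(2c\sigma^2)^{p/2}+2c\beta$. ■
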